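\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\atoms}{\mathsf{At}}
\newcommand{\mi}{\mathsf{MIS}}
\newcommand{\Sg}{\mathsf{Sg}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tc}{\mathsf{c}}
\newcommand{\ts}{\mathsf{s}}
\newcommand{\td}{\mathsf{d}}

\title{Bounding minimal inconsistent subsets by inconsistent subsignatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many formulas are needed to witness that a subsignature $S$ of a knowledge base is inconsistent, in the sense of the formula-wise forgetting of Thimm and Ribeiro. Our formulas are arbitrarily long conjunctions over a constraint language $\Gamma$ with $d$ values. We show that $3d|S|$ formulas always suffice if $\Gamma$ has a weak near-unanimity polymorphism, and that $2^{|S|-d}$ formulas can be necessary if $\Gamma$ is finite and has none. The border of the dichotomy theorem for constraint satisfaction is therefore also an unconditional border between linear and exponential conflicts. In particular, under weak near-unanimity every minimal unsatisfiable instance with $n$ variables has at most $3dn$ constraints, whatever their arity. The upper bound is a Helly theorem for subalgebras of powers, and its proof uses Zhuk's theory of strong and linear subuniverses. We also derive consequences for inconsistency measurement.
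\end{abstract}

\section{Introduction}
An inconsistency can be blamed on formulas or on vocabulary. The first view leads to minimal inconsistent subsets. The second goes back to the forgetting-based approach of Lang and Marquis \cite{LM10} and was developed by Thimm and Ribeiro \cite{TR24}, see also \cite{TRPS}. They call a set $S$ of propositions an \emph{inconsistent subsignature} if the knowledge base stays inconsistent when each formula is separately projected onto $S$, and they show that the two views share much of their structure, including the hitting set duality. Their sizes, however, can be far apart. The $2^n$ clauses that mention each of $n$ propositions form a minimal inconsistent set, so a small vocabulary need not come with a short explanation. For Horn formulas, on the other hand, $|S|+1$ formulas always suffice.

In this work, we determine when a small inconsistent subsignature guarantees a small inconsistent subset. We allow variables with any finite number $d$ of values, and formulas that are conjunctions over a constraint language $\Gamma$. The answer depends only on whether $\Gamma$ has a \emph{weak near-unanimity} (WNU) polymorphism. By the theorem of Bulatov and Zhuk \cite{Bul17,Zhuk20}, the same condition separates the finite languages with a polynomial-time satisfiability problem from the \textsf{NP}-complete ones. Unless $\mathsf{P}=\mathsf{NP}$, a finite language is thus tractable exactly if its conflicts are linear in their subsignatures. Linear bounds were known for particular kinds of polymorphisms. We know of no earlier linear bound that covers all WNU languages, even when every formula is a single binary constraint. Subsignatures are essential for the converse, since counting all variables does not separate the two cases (Example~\ref{ex:oneinthree}).

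Our contributions are the following.
\begin{enumerate}
\item We establish a gap: $3d|S|$ formulas witness any inconsistent subsignature $S$ if $\Gamma$ has a WNU polymorphism, while $2^{|S|-d}$ can be needed for every other finite $\Gamma$. The upper bound is optimal up to a constant factor in both $d$ and $|S|$ (Section~\ref{sec:main}).
\item We show that every set of more than $3(d-1)n+2$ interpretations of $n$ variables has a nonempty \emph{stable} subset, for which deleting one member changes little (Section~\ref{sec:stable}).
\item We show that, for a WNU operation, the closures of the sets obtained by deleting one member of a stable set have a common point. This completes the proof of the upper bound (Section~\ref{sec:common}).
\item For WNU languages, we bound two subset-based inconsistency measures from below in terms of the smallest inconsistent subsignature (Section~\ref{sec:im}).
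\end{enumerate}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:red} states the algebraic results that we quote, and Section~\ref{sec:conc} discusses related work.

\section{Preliminaries}\label{sec:prelim}
Let $D$ be a set of $d\geq2$ values. A \emph{language} $\Gamma$ is a set of relations on $D$, and a \emph{$\Gamma$-formula} is a finite conjunction of atoms $R(x_1,\ldots,x_k)$ with $R\in\Gamma$. A \emph{knowledge base} $K$ is a finite set of $\Gamma$-formulas. As in \cite{TR24}, each formula is assumed to be consistent on its own. We write $\atoms(\phi)$ and $\atoms(K)$ for the variables that occur, and $\mi(K)$ for the set of minimal inconsistent subsets of $K$.

\begin{definition}
For a formula $\phi$ and a finite set $S$ of variables, the \emph{projection} $\phi|_S\subseteq D^S$ consists of the assignments that agree with some model of $\phi$ on $S\cap\atoms(\phi)$. A set $S\subseteq\atoms(K)$ is an \emph{inconsistent subsignature} of $K$ if $\bigcap_{\phi\in K}\phi|_S=\emptyset$.
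\end{definition}
For $d=2$ this is the notion that \cite{TR24} obtains from formula-wise variable elimination. Equivalently, $K$ remains inconsistent when every formula receives private copies of its variables outside $S$.

\begin{example}
The only minimal inconsistent subsignature of
\[
K_1=\{p\wedge(p\rightarrow a),\ (a\rightarrow q)\wedge(q\rightarrow b),\ \neg b\}
\]
is $\{a,b\}$. The three projections onto it are described by $a$, $a\rightarrow b$, and $\neg b$.
\end{example}

An operation on $D$ is a \emph{polymorphism} of $\Gamma$ if, applied coordinate-wise, it preserves every relation of $\Gamma$. It then preserves every projection $\phi|_S$. An operation $w$ of arity at least $3$ is a \emph{WNU} if it satisfies
\[
w(y,x,\ldots,x)=w(x,y,x,\ldots,x)=\cdots=w(x,\ldots,x,y).
\]
It is \emph{idempotent} if $w(x,\ldots,x)=x$, and \emph{special} if $w(x,\ldots,x,w(x,\ldots,x,y))=w(x,\ldots,x,y)$. Every idempotent WNU on a finite set generates a special one by composition \cite{MM08}.

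The \emph{core} of $\Gamma$ is its restriction to the image of a unary polymorphism with smallest image. A conjunction of atoms is satisfiable over $\Gamma$ iff it is satisfiable over the core. Passing to the core therefore changes neither the inconsistent subsets nor their inconsistent subsignatures. All unary polymorphisms of a core are automorphisms, and $\Gamma$ has a WNU polymorphism iff its core has an idempotent one.

We write $\Sg(N)$ for the subalgebra generated by $N$, and $\pi_i$ for the projection onto coordinate $i$. A subalgebra $R\leq A_1\times\cdots\times A_n$ is \emph{subdirect} if $\pi_i(R)=A_i$ for all $i$. Two sets \emph{meet} if they intersect; otherwise one \emph{misses} the other.

\section{Inconsistent subsets and inconsistent subsignatures}\label{sec:main}
Our main result is the following.
\begin{theorem}\label{th:main}
Let $\Gamma$ be a language over $d$ values.
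\begin{enumerate}
\item Suppose $\Gamma$ has a WNU polymorphism. For every knowledge base $K$ and every inconsistent subsignature $S$ of $K$, there is $K'\subseteq K$ with $|K'|\leq3d|S|$ and $\bigcap_{\phi\in K'}\phi|_S=\emptyset$.
\item Suppose $\Gamma$ is finite and has no WNU polymorphism. For every $n\geq3$, there is a minimal inconsistent knowledge base with $2^n$ formulas that has an inconsistent subsignature of size at most $n+d$.
\end{enumerate}
\end{theorem}
Item~1 rests on a Helly theorem, which we prove in Sections~\ref{sec:red}--\ref{sec:common}.
\begin{theorem}\label{th:helly}
Let $w$ be an idempotent WNU on a set $D$ of size $d$, and let $n\geq1$. Every family of $w$-invariant subsets of $D^n$ with empty intersection has a subfamily of at most $3(d-1)n+2$ members with empty intersection.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In both items we may replace $\Gamma$ by its core, as this does not increase $d$.
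\begin{enumerate}
\item Since each formula is consistent, $S\neq\emptyset$. Apply Theorem~\ref{th:helly} to the sets $\phi|_S$, and note that $3(d-1)|S|+2\leq3d|S|$.

\item The algebra of idempotent polymorphisms has no WNU operation. By \cite{BJ01,MM08}, it has a subalgebra $B$ with a homomorphism $h$ onto an algebra on $\{0,1\}$ in which every operation is a projection. For $e\in\{0,1\}^n$, the relation
\[
Q_e=\{b\in B^n\mid (h(b_1),\ldots,h(b_n))\neq e\}
\]
is therefore preserved by all idempotent polymorphisms. Let $m=|Q_e|$ and write the tuples of $Q_e$ as the columns of an $n\times m$ matrix. As $n\geq3$, the projection of $Q_e$ onto any two coordinates is $B^2$. Hence the rows are distinct and non-constant.

Let $\phi_e$ have one variable for each vector in $D^m$, and all atoms $R(u^1,\ldots,u^k)$ with $R\in\Gamma$ that hold in each of the $m$ coordinates. Its models are the $m$-ary polymorphisms. Name the variable of the $i$-th row $x_i$ and the variable of the vector $(a,\ldots,a)$ $c_a$. All other variables are private to $\phi_e$. Let $S$ consist of the $x_i$ and the $c_a$.

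Every polymorphism of a core is an idempotent polymorphism followed by an automorphism. So $\phi_e|_S$ consists of the assignments $c_a\mapsto\gamma(a)$, $x_i\mapsto\gamma(b_i)$, where $\gamma$ is an automorphism and $b\in Q_e$. The values of the $c_a$ determine $\gamma$, and the $Q_e$ have empty intersection. Thus $S$ is an inconsistent subsignature of $K=\{\phi_e\mid e\in\{0,1\}^n\}$. Any $2^n-1$ of the $Q_e$ intersect, and the formulas share only variables of $S$. Hence every proper subset of $K$ is consistent.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:mis}
Let $\Gamma$ have a WNU polymorphism and let $M$ be a minimal inconsistent set of $\Gamma$-formulas. Then $|M|\leq3d|S|$ for every inconsistent subsignature $S$ of $M$. In particular, $|M|\leq3d\,|\atoms(M)|$.
\end{corollary}
\begin{proof}
The set $K'$ from Theorem~\ref{th:main} is inconsistent, so it equals $M$.
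\end{proof}

Linear growth in both parameters is unavoidable.
\begin{example}\label{ex:tight}
Let $D=\{1,\ldots,d\}$ and list the $m=(d-1)n$ conditions
\[
x_1\geq2,\ \ldots,\ x_1\geq d,\ x_2\geq2,\ \ldots,\ x_n\geq d
\]
as $\ell_1,\ldots,\ell_m$. The constraints $\ell_1$, $\neg\ell_m$, and $\ell_i\rightarrow\ell_{i+1}$ for $i<m$ are preserved by the WNU $\min(x,y,z)$. Every initial segment of the list can be made true with the rest false. So these $(d-1)n+1$ constraints form a minimal inconsistent set.
\end{example}
The next example shows why Theorem~\ref{th:main} is phrased with subsignatures.
\begin{example}\label{ex:oneinthree}
The Boolean relation $x+y+z=1$, with addition over the rationals, has no WNU polymorphism. In a minimal inconsistent set of such atoms, no equation is a linear combination of the others. A set with $n$ variables therefore has at most $n+1$ atoms, cf.\ \cite{LW20}. The exponential growth appears only once atoms are grouped into formulas and private variables are forgotten.
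\end{example}

\section{Reductions of algebras}\label{sec:red}
From now on $w$ is a special idempotent WNU, and all algebras are finite with $w$ as their only basic operation. We recall the notions of \cite[Section~2]{Zhuk24}.

A congruence $\sigma$ of $A$ is \emph{irreducible} if there is a least subalgebra $\sigma^*\leq A^2$ that properly contains $\sigma$ and is a union of products of $\sigma$-classes. Let $\emptyset\neq U\subsetneq V$ be subalgebras of $A$. There are four types of \emph{steps} from $V$ to $U$.
\begin{itemize}
\item $U<_\ta V$ (\emph{binary absorbing}): $f(U,V)\cup f(V,U)\subseteq U$ for some binary term $f$.
\item $U<_\tc V$ (\emph{central}): some term $f$ satisfies $f(U,\ldots,U,V,U,\ldots,U)\subseteq U$ for every position of $V$, and $(v,v)\notin\Sg((\{v\}\times U)\cup(U\times\{v\}))$ for all $v\in V\setminus U$.
\item $U<_\ts V$: $U$ contains a subalgebra $U'$ with both $U'<_\ta V$ and $U'<_\tc V$.
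\item $U<_\td V$ (\emph{dividing}): for some irreducible congruence $\sigma$ of $A$, we have $V^2\subseteq\sigma^*$, the quotient $V/\sigma$ admits no step of type $\ta$ or $\tc$, and $U$ is the intersection of $V$ with a $\sigma$-class.
\end{itemize}
Type $\td$ is split into a linear and a polynomially complete case in \cite{Zhuk24}, but we do not need this distinction. Note that if $U<_\td V$, then the $\sigma$-classes partition $V$ into sets $U'<_\td V$, one of which is $U$.

We call $V$ a \emph{reduction} of $A$, written $V\lll A$, if a possibly empty \emph{chain} of steps leads from $A$ to $V$. We use the following results without proof.

\begin{theorem}[Zhuk {\cite[Section~2]{Zhuk24}}]\label{th:zhuk}~
\begin{description}
\item[(Z1)] If $V\lll A$ and $|V|>1$, then there is $U<_tV$ with $t\in\{\ta,\tc,\td\}$.
\item[(Z2)] Let $f:A\rightarrow A'$ be a surjective homomorphism. Images and preimages of reductions are reductions. If $U'<_tV'\lll A'$, then $f^{-1}(U')<_tf^{-1}(V')$. If $U<_tV\lll A$, then $f(U)=f(V)$, $f(U)<_tf(V)$, or $f(U)<_\ts f(V)$.
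\item[(Z3)] If $V,W\lll A$ meet, then $V\cap W\lll A$. If moreover $U<_tV$ meets $W$, then $U\cap W=V\cap W$ or $U\cap W<_tV\cap W$.
\item[(Z4)] Let $T\leq A_1\times\cdots\times A_k$ be subdirect, $k\geq2$, and $U_i<_{t_i}V_i\lll A_i$ for all $i$. Suppose $T$ misses $U_1\times\cdots\times U_k$, but meets this product whenever any one $U_i$ is replaced by $V_i$. Then all $t_i$ are $\ta$, or all $t_i$ are $\td$, or $k=2$ and $t_1=t_2=\tc$.
\item[(Z5)] Let $T\leq A_1\times A_2$ be subdirect, $W\lll A_1$, and $U<_\td V\lll A_2$. Suppose $T$ meets $W\times V$, and some element of $W$ is connected to some element of $U$ in the bipartite graph with edge set $T$. Then $T$ meets $W\times U$.
\end{description}
\end{theorem}
These are the ubiquity, propagation, and intersection properties of that paper, together with its lemma on rectangular closures.

A \emph{box} in $A_1\times\cdots\times A_k$ is a product $B=B_1\times\cdots\times B_k$ of reductions $B_i\lll A_i$. We write $B[x\mapsto U]$ for the result of replacing $B_x$ by $U$.

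\begin{lemma}\label{lem:proj}
Let $T$ be subdirect and meet the box $B$. Then $T\cap B\lll T$ and $\pi_y(T\cap B)\lll A_y$ for all $y$. If $U<_tB_x$ and $T$ meets $B[x\mapsto U]$, then $\pi_y(T\cap B[x\mapsto U])$ equals $\pi_y(T\cap B)$ or arises from it by a step of type $t$ or $\ts$.
\end{lemma}
\begin{proof}
Take preimages under the maps $\pi_i:T\rightarrow A_i$ by (Z2), intersect them by (Z3), and take the image under $\pi_y$ by (Z2).
\end{proof}

Suppose a subdirect $T$ misses a box $X$, and fix a chain from $A_i$ to $X_i$ for each $i$. Among the boxes that are missed by $T$ and whose factors lie on these chains, choose a maximal one, $Y$. We call coordinate $i$ \emph{critical} if $Y_i\neq A_i$. Its \emph{type} is the type of the step that leads to $Y_i$.

\begin{lemma}\label{lem:crit}~
\begin{enumerate}
\item The critical coordinates all have type $\ta$, or all have type $\td$, or there are exactly two and both have type $\tc$.
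\item Let $J$ be a set of coordinates with nonempty chains. If $T$ meets the box obtained from $X$ by undoing the last step at every coordinate in $J$, then $Y_i=X_i$ for some $i\in J$.
\item Let $i\neq j$. If $T$ meets both boxes obtained from $X$ by undoing the last step at only $i$ or at only $j$, then these two steps have the same type.
\end{enumerate}
\end{lemma}
\begin{proof}
As $T$ is subdirect, at least two coordinates are critical. Item~1 is (Z4) for the projection of $T$ onto them. If item~2 failed, $Y$ would contain a box that $T$ meets. For item~3, apply item~2 to $\{i\}$ and to $\{j\}$, and then item~1.
\end{proof}

\section{Stable sets of interpretations}\label{sec:stable}
A minimal inconsistent set of $m$ formulas comes with $m$ interpretations, each violating exactly one formula. We now show that if $m$ is large, some of these interpretations are interchangeable in two respects.

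The first concerns implications. Let $N\subseteq D^n$. A \emph{test} is a pair $(i,U)$ with $1\leq i\leq n$ and $U\subseteq D$, and $\omega\in N$ \emph{passes} it if $\omega_i\in U$. We say that $\omega$ \emph{violates} an ordered pair of tests if it passes the first but not the second. The \emph{test graph} of $N$ has the tests as vertices, and its arcs are the pairs violated by at most one member of $N$.

The second concerns functional dependence on earlier coordinates. For $R\subseteq D^n$, a \emph{fork} at $i$ is a pair $(s_i,t_i)$ such that $s,t\in R$ agree on the coordinates $1,\ldots,i-1$. Let $\sim_i^R$ be the equivalence relation on $D$ generated by the forks at $i$.

\begin{definition}
Write $R=\Sg(N)$ and $R_\omega=\Sg(N\setminus\{\omega\})$. The set $N$ is \emph{stable} if
\begin{enumerate}
\item no arc on a closed walk of the test graph is violated by a member of $N$, and
\item ${\sim_i^{R_\omega}}={\sim_i^R}$ for all $\omega\in N$ and all $i$.
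\end{enumerate}
\end{definition}
\begin{example}
For $N=\{00,01,10,11\}$, the tests $(1,\{1\})$ and $(2,\{1\})$ are joined by arcs in both directions. These are violated by $10$ and by $01$, so $N$ is not stable. After deleting the two violators, both tests are passed by the same interpretations.
\end{example}

\begin{proposition}\label{prop:stable}
Every $N\subseteq D^n$ with $|N|>3(d-1)n+2$ has a nonempty stable subset.
\end{proposition}
\begin{proof}
For a test $\tau$, let $\chi_\tau\in\{0,1\}^N$ indicate the members that pass it. Let $\Phi_1(N)$ be the dimension of the real span of all $\chi_\tau$, and let
\[
\Phi_2(N)=\sum_{i=1}^n\bigl(d-\text{number of classes of}\sim_i^{\Sg(N)}\bigr).
\]
Both quantities are non-negative, and neither increases when members are deleted. Moreover, $\Phi_1\leq(d-1)n+1$ and $\Phi_2\leq(d-1)n$. It suffices to show that from an unstable set we can delete $k\geq1$ members so that $2\Phi_1+\Phi_2$ drops by at least $k$. Repeating this deletes at most $3(d-1)n+2$ members in total.

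If condition~2 fails for $\omega$, then deleting $\omega$ lowers $\Phi_2$.

If condition~1 fails, fix an offending closed walk. Let $F$ be the set of members that violate one of its arcs, and let $k=|F|$. For $\omega\in F$, put
\[
z_\omega=\sum(\chi_\tau-\chi_{\tau'}),
\]
where the sum runs over the arcs $(\tau,\tau')$ of the walk that $\omega$ violates, with multiplicity. A member outside $F$ passes all tests of the walk or none, so $z_\omega$ vanishes outside $F$.

Now let $\nu\in F$ violate $m_\nu\geq1$ arcs of the walk. Then $z_\nu(\nu)=m_\nu$. Since the walk is closed, it has exactly $m_\nu$ further arcs on which the value at $\nu$ changes. Each arc has at most one violator and so contributes to at most one $z_\omega$. Hence
\[
\sum_{\omega\in F\setminus\{\nu\}}|z_\omega(\nu)|\leq m_\nu .
\]
The $k\times k$ matrix with entries $z_\omega(\nu)/m_\nu$ thus has trace $k$ and absolute row sums at most $2$. Its eigenvalues have modulus at most $2$, so at least $k/2$ of them are non-zero, and its rank is at least $k/2$. All $z_\omega$ lie in the span of the $\chi_\tau$ and become zero when $F$ is deleted. So deleting $F$ lowers $\Phi_1$ by at least $k/2$.
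\end{proof}

Fix a nonempty stable $N$, with $R$ and $R_\omega$ as above, and let $A_i=\pi_i(R)$. A \emph{path} is a sequence of triples $(i,\omega,j)$ with $i\neq j$ and $\omega\in N$, in which each triple starts at the coordinate where the previous one ends. We write $p+q$ for concatenation and $kp$ for $k$-fold repetition. For $U\subseteq A_i$, let
\[
U+(i,\omega,j)=\{s_j\mid s\in R_\omega,\ s_i\in U\},
\]
and define $U+p$ by iteration. Item~2 of the next lemma is Kozik's $pq$-consistency \cite{Kozik21}.

\begin{lemma}\label{lem:pq}~
\begin{enumerate}
\item Every $R_\omega$ is subdirect in $A_1\times\cdots\times A_n$.
\item For all paths $p,q$ from $x$ to $x$, there is $k\geq1$ such that $a\in\{a\}+(k(p+q)+p)$ for all $a\in A_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_i=\pi_i(N)$, so that $A_i=\Sg(V_i)$.
\begin{enumerate}
\item If only one member of $N$ had the value $a$ at coordinate $i$, then $(i,\{a\})$ and $(i,\emptyset)$ would form a closed walk with a violated arc. Hence $\pi_i(N\setminus\{\omega\})=V_i$ for all $\omega$.

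\item Define $\oplus$ like $+$, with $N\setminus\{\omega\}$ in place of $R_\omega$. By the proof of item~1, $\oplus$ takes nonempty subsets of $V_i$ to nonempty subsets of $V_j$. Only $\omega$ can violate the pair formed by $(i,U)$ and $(j,U\oplus(i,\omega,j))$, so this pair is an arc.

Choose $k\geq1$ such that the binary relation on $V_x$ defined by $r=k(p+q)$ is idempotent under composition. For $a\in V_x$, let $U=\{a\}\oplus r$. Then $U\oplus r=U$, so propagating $U$ along $r$ traces a closed walk in the test graph. By stability, every member of $N$ passes all tests of this walk or none.

This has two consequences. First, $(x,U)$ and $(x,U\oplus p)$ are passed by the same members, so $U\oplus p=U$. Second, take a sequence of values that leads along $r$ from $a$ to an element of $U$. Any two consecutive values come from one member of $N$. Membership in the sets of the walk therefore propagates backwards, and $a\in U$.

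Hence $a\in\{a\}\oplus(r+p)$ for all $a\in V_x$. The relation that $r+p$ defines via $+$ is a subalgebra of $A_x^2$. It contains $(a,a)$ for all generators $a$ of $A_x$, and so for all $a\in A_x$.\qedhere
\end{enumerate}
\end{proof}

\section{Constructing a common model}\label{sec:common}
We shrink the domains $A_i$ step by step until only one tuple is left. Central steps will be controlled by Lemma~\ref{lem:pq}. Dividing steps are controlled by forks, as the next lemma shows.

\begin{lemma}\label{lem:fork}
Let $T'\subseteq T$ be subdirect subalgebras of $A_1\times\cdots\times A_n$ with ${\sim_i^{T'}}={\sim_i^T}$ for all $i$. Let $B$ be a box and $U<_\td B_y$. If $T'$ meets $B$ and $T$ meets $B[y\mapsto U]$, then $T'$ meets $B[y\mapsto U]$.
\end{lemma}
\begin{proof}
Take a counterexample with $n$ minimal. Then $n\geq2$, as otherwise $T'=T$. Let $P'$ and $P$ be the projections of $T'$ and $T$ onto the first $n-1$ coordinates. They satisfy the hypothesis on forks, so the lemma holds for them.

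An \emph{obstacle} consists of a box $X$ on the first $n-1$ coordinates and a step $W<_\td V\lll A_n$ such that
\[
(\alpha)\ T'\text{ meets }X\times V,\qquad
(\beta)\ T\text{ meets }X\times W,\qquad
(\gamma)\ T'\text{ misses }X\times W.
\]

\emph{An obstacle exists.} Apply Lemma~\ref{lem:crit} to $T'$ and $B[y\mapsto U]$, where the chain at $y$ ends with the step $U<_\td B_y$. The resulting box $Y$ has $Y_y=U$, so all critical coordinates have type $\td$. Also, $T$ meets $Y$. If $n$ were not critical, the first $n-1$ factors of $Y$, with the last step at $y$ undone, would give a counterexample for $P'$ and $P$. So $n$ is critical. The first $n-1$ factors of $Y$ and the step leading to $Y_n$ form an obstacle, where $(\alpha)$ holds by the maximality of $Y$.

\emph{Some obstacle has $|X|=1$.} Take an obstacle with $|X|$ minimal, and suppose $|X_i|>1$. Let $E=\pi_i(T'\cap(X\times V))$, which is a reduction of $A_i$ by Lemma~\ref{lem:proj}. There is a step $Z<_tX_i$ such that $Z$ meets $E$. If $E=X_i$, this follows from (Z1). Otherwise, take the first set on a chain from $A_i$ to $E$ that does not contain $X_i$, and intersect it with $X_i$ by (Z3).

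Suppose $t\neq\td$, and let $X'=X[i\mapsto Z]$. Then $T'$ meets $X'\times V$. So $T$ meets both $X'\times V$ and $X\times W$. The two steps have different types, so $T$ meets $X'\times W$ by Lemma~\ref{lem:crit}(3). Thus $X'$ with the same step $W<_\td V$ is a smaller obstacle.

Suppose $t=\td$. Then $X_i$ is partitioned into sets $Z'<_\td X_i$. By $(\beta)$, we can choose $Z'$ such that $T$ meets $X'\times W$ for $X'=X[i\mapsto Z']$. If $T'$ meets $X'\times V$, we again have a smaller obstacle, so assume it does not. As $P'$ meets $X$ and $P$ meets $X'$, the lemma for $n-1$ shows that $P'$ meets $X'$. In other words, $T'$ meets $X'\times A_n$. A chain from $A_n$ to $V$ therefore contains a step from some $V^*$ to some $W^*$ such that $T'$ meets $X'\times V^*$ but misses $X'\times W^*$. Since $V\subseteq W^*$, the relation $T'$ meets $X\times W^*$. By Lemma~\ref{lem:crit}(3), this step has type $\td$. Finally, $T$ meets $X'\times W^*$ because $W\subseteq W^*$. So $X'$ and $W^*<_\td V^*$ form a smaller obstacle. Both cases contradict minimality.

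\emph{No obstacle has $|X|=1$.} Let $X=\{u\}$. By $(\alpha)$ and $(\beta)$, there are $a\in V$ and $b\in W$ with $(u,a)\in T'$ and $(u,b)\in T$. Then $(a,b)$ is a fork of $T$ at $n$, so $a\sim_n^{T'}b$. View $T'$ as a subdirect subalgebra of $P'\times A_n$. In its bipartite graph, $u$ is adjacent to $a$, and the two entries of every fork at $n$ have a common neighbour. Hence $u$ is connected to $b$. Moreover, $\{u\}=P'\cap X\lll P'$ by Lemma~\ref{lem:proj}. By (Z5), $T'$ meets $\{u\}\times W$, which contradicts $(\gamma)$.
\end{proof}

\begin{proposition}\label{prop:common}
If $N$ is nonempty and stable, then $\bigcap_{\omega\in N}R_\omega\neq\emptyset$.
\end{proposition}
\begin{proof}
Call a box $B$ in $A_1\times\cdots\times A_n$ \emph{supported} if $\pi_i(R_\omega\cap B)=B_i$ for all $\omega$ and $i$. The full product is supported by Lemma~\ref{lem:pq}(1). Let $B$ be a minimal supported box. We show that no $B_x$ admits a step of type $\ta$, $\tc$, or $\td$. By (Z1), $B$ is then a single tuple, and this tuple lies in every $R_\omega$.

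A \emph{tree formula} is a finite bipartite tree with variable nodes, labelled by coordinates, and constraint nodes, labelled by members of $N$. Every constraint node has exactly one neighbour for each coordinate. A \emph{solution} gives each variable node labelled $i$ a value in $A_i$, such that the neighbours of each constraint node labelled $\omega$ form a tuple of $R_\omega$. The solution lies \emph{in} a box $X$ if all nodes labelled $i$ receive values in $X_i$. If $X$ is supported, then any value in $X_i$ at any one node labelled $i$ extends to a solution in $X$, by working outwards from that node. In particular, the set of all solutions is a subdirect subalgebra.

\medskip\noindent\textbf{Claim 1.} \emph{For every step $U<_tB_x$, some tree formula has no solution in $B[x\mapsto U]$.}

Suppose not. Start with $X=B[x\mapsto U]$ and repeatedly replace some $X_i$ by a smaller set $\pi_i(R_\omega\cap X)$. Every set that arises consists of the values taken at a root node by the solutions in $B[x\mapsto U]$ of some tree formula. Indeed, for the new set we take one constraint node labelled $\omega$ and attach the trees for the current sets to its neighbours. So no set becomes empty, and all sets are reductions by Lemma~\ref{lem:proj}. The process ends with a supported box smaller than $B$, a contradiction.

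\medskip\noindent\textbf{Absorbing steps.} Suppose $U<_\ta B_x$ via the term $f$, and consider the solutions in $B$ of any tree formula. For each node labelled $x$, one of them has a value in $U$ at that node. If $s$ has values in $U$ on a set $J$ of such nodes, and $s'$ on a set $J'$, then the solution $f(s,s')$ has values in $U$ on $J\cup J'$. So there is a solution in $B[x\mapsto U]$, contrary to Claim~1. Hence no $B_x$ admits a step of type $\ta$, and consequently none admits a step of type $\ts$.

\medskip\noindent\textbf{Claim 2.} \emph{Let $U<_\tc B_x$, and let $J$ be a set of nodes labelled $x$ in a tree formula. If no solution in $B$ has values in $U$ on all of $J$, then $J$ contains two nodes such that the path $p$ between them satisfies $(U+p)\cap U=\emptyset$.}

Apply Lemma~\ref{lem:crit} to the set of all solutions. At a node labelled $i$ use a chain to $B_i$, extended by the step $U<_\tc B_x$ if the node is in $J$. Since $B$ is supported, item~2 gives a critical node $v\in J$ with $Y_v=U$. By item~1, there is exactly one other critical node $v'$. There is a solution in $B$ with a value in $U$ at $v$. So item~2, applied to $J\setminus\{v\}$, shows that $v'\in J$ and $Y_{v'}=U$. Thus no solution at all has values in $U$ at both $v$ and $v'$. As the $R_\omega$ are subdirect, every solution of the constraints between $v$ and $v'$ extends to the whole tree. The claim follows.

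\medskip\noindent\textbf{Central steps.} Suppose some $B_i$ admits a step of type $\tc$. Define $+_B$ like $+$, with $R_\omega\cap B$ in place of $R_\omega$. Consider the digraph whose vertices are the pairs $(i,U)$ with $U<_\tc B_i$. It has an arc from $(i,U)$ to $(j,U+_B(i,\omega,j))$ whenever the latter set differs from $B_j$. The target is then a vertex, by Lemma~\ref{lem:proj} and the absence of steps of type $\ts$. Choose $(x,U)$ in a strongly connected component that no arc leaves.

Claims~1 and~2 give a path $p$ from $x$ to $x$ with $(U+p)\cap U=\emptyset$. So $U+_Bp$ misses $U$ as well. All intermediate sets along $p$ are proper, since full sets propagate to full sets in a supported box. Hence $(x,U+_Bp)$ lies in the chosen component, and there is a path $q$ with $U+_B(p+q)=U$. For every $k$, the path $r=k(p+q)+p$ therefore satisfies
\[
(U+_Br)\cap U=(U+_Bp)\cap U=\emptyset.
\]
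Apply Claim~2 to the tree formula that has one constraint node for each triple of $r$, with $J$ consisting of the two ends of $r$. It yields $(U+r)\cap U=\emptyset$ for every $k$, which contradicts Lemma~\ref{lem:pq}(2).

\medskip\noindent\textbf{Dividing steps.} Suppose $U<_\td B_x$. Let $X=B[x\mapsto U]$ and $B'_y=\pi_y(R\cap X)$ for all $y$. By Lemma~\ref{lem:proj}, $B'$ is a box, and it is smaller than $B$. We show that it is supported. We have $R_\omega\cap B'=R_\omega\cap X$, because $R_\omega\subseteq R$. So it suffices to show that $E=\pi_y(R_\omega\cap X)$ equals $B'_y$ for all $\omega$ and $y$. Clearly $E\subseteq B'_y$, and for $y=x$ both sets are $U$.

Let $y\neq x$ and suppose $b\in B'_y\setminus E$. Since there are no steps of type $\ts$, Lemma~\ref{lem:proj} gives $E<_\td B_y$. The corresponding partition of $B_y$ contains a set $E'<_\td B_y$ with $b\in E'$ and $E'\cap E=\emptyset$. Now $R_\omega$ meets $X$, and $R$ meets $X[y\mapsto E']$. By stability, Lemma~\ref{lem:fork} applies to $R_\omega\subseteq R$ and shows that $R_\omega$ meets $X[y\mapsto E']$. This contradicts $E'\cap E=\emptyset$. So $B'$ is supported, contrary to the minimality of $B$.
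\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:helly}]
We may assume that $w$ is special. Let $Q_1,\ldots,Q_m$ be a minimal subfamily with empty intersection, and suppose $m>3(d-1)n+2$. For each $j$, choose $\omega^j\in\bigcap_{l\neq j}Q_l$. These tuples are distinct, because $\omega^j\notin Q_j$. By Proposition~\ref{prop:stable}, they have a nonempty stable subset $N$. By Proposition~\ref{prop:common}, some tuple $s$ lies in $\Sg(N\setminus\{\omega\})$ for all $\omega\in N$. If $\omega^j\in N$, then $s\in\Sg(N\setminus\{\omega^j\})\subseteq Q_j$. If $\omega^j\notin N$, then $s\in\Sg(N)\subseteq Q_j$. So $s$ lies in every $Q_j$, a contradiction.
\end{proof}

\section{Application to inconsistency measurement}\label{sec:im}
For an inconsistent $K$, let $s(K)$ be the size of a smallest inconsistent subsignature. We compare it with the measure of Hunter and Konieczny \cite{HK08} and with the measure induced by Knight's $\eta$-consistency \cite{Knight02}:
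\[
I_{\mathsf{MI}^C}(K)=\sum_{M\in\mi(K)}\frac1{|M|},\qquad
I_\eta(K)=1-\max_P\min_{\phi\in K}P(\phi).
\]
Here $P$ ranges over the probability distributions on interpretations of $\atoms(K)$.

\begin{corollary}
Let $I\in\{I_{\mathsf{MI}^C},I_\eta\}$.
\begin{enumerate}
\item If $\Gamma$ has a WNU polymorphism, then $I(K)\geq1/(3d\,s(K))$ for every inconsistent $K$.
\item If $\Gamma$ is finite and has no WNU polymorphism, then there are inconsistent $K$ with arbitrarily large $s(K)$ and $I(K)\leq2^{d-s(K)}$.
\end{enumerate}
\end{corollary}
\begin{proof}~
\begin{enumerate}
\item By Theorem~\ref{th:main}, some $M\in\mi(K)$ has $|M|\leq3d\,s(K)$. This gives the bound for $I_{\mathsf{MI}^C}$. Every interpretation violates a member of $M$, so under any $P$ some member has probability at most $1-1/|M|$.
\item Take $K$ from Theorem~\ref{th:main}(2). Then $I_{\mathsf{MI}^C}(K)=2^{-n}$ and $s(K)\leq n+d$. Choosing $\phi\in K$ uniformly, and then a model of $K\setminus\{\phi\}$, shows $I_\eta(K)\leq2^{-n}$. Finally, $s(K)$ tends to infinity with $n$. Indeed, excluding each assignment of an inconsistent subsignature takes just one formula, so $2^n\leq d^{s(K)}$ by the minimality of $K$.\qedhere
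\end{enumerate}
\end{proof}

Theorem~\ref{th:helly} also bounds the size of justifications for conclusions drawn from a consistent subsignature.
\begin{corollary}
Let $\Gamma$ have an idempotent WNU polymorphism, and let $S\subseteq\atoms(K)$ be nonempty. If the projections $\phi|_S$ with $\phi\in K$ jointly entail a clause $x_1\neq a_1\vee\cdots\vee x_k\neq a_k$ over $S$, then at most $3d|S|$ of them entail it.
\end{corollary}
\begin{proof}
By idempotence, the set of assignments that falsify the clause is invariant. Add it to the projections and apply Theorem~\ref{th:helly}.
\end{proof}

\section{Summary and conclusion}\label{sec:conc}
We showed that, for conjunctions over a finite language, the number of formulas needed to witness an inconsistent subsignature grows either linearly or exponentially in the worst case. The linear case occurs exactly for languages with a WNU polymorphism. Its constant depends only on the number of values, and not on the arity of the relations or of the polymorphism.

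Several special cases were known. Minimal unsatisfiable Horn and 2-CNF formulas on $n$ propositions have at most $n+1$ and $2n$ clauses, respectively \cite{DDK98,AK20}. For a near-unanimity polymorphism, the theorem of Baker and Pixley \cite{BP75} yields a linear bound whose constant depends on the arity of the polymorphism. Mal'tsev polymorphisms give a linear bound and, more generally, languages with few subpowers give a polynomial one \cite{BD06,BIMMVW10,LW20}. The last two bounds hold even if the subset must have the same models as the whole knowledge base. That stronger requirement is studied under the name of non-redundancy \cite{BCK20,BG25}. It cannot be met with linearly many formulas for all WNU languages, since the implications $x_i\rightarrow y_j$ for $1\leq i,j\leq n$ are irredundant. On the intractable side, Toft's dense critical graphs \cite{Toft70} give quadratic conflicts for $3$-colouring. The parameterized complexity of finding small conflicts is analysed in \cite{dHKS17}.

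Our proof combines Theorem~\ref{th:zhuk} with further ideas from the literature. Forks come from the Mal'tsev algorithm of Bulatov and Dalmau \cite{BD06}. Selecting an absorbing subalgebra from a terminal component is a technique of Barto and Kozik \cite{BK14,Kozik21}, and testing a reduction on tree formulas follows \cite{Kozik21,Zhuk24}. The rank estimate for diagonally dominant matrices is classical \cite{FH54}. The new ingredients are the notion of a stable set, the potential that produces one at linear cost, and Lemma~\ref{lem:fork}. Together they show that forks and $pq$-consistency suffice for a common point under any WNU operation.

Two questions remain. Example~\ref{ex:tight} and Theorem~\ref{th:helly} place the best coefficient of $n$ between $d-1$ and $3(d-1)$, and we do not know its exact value. It would also be interesting to characterise the languages without a WNU polymorphism whose conflicts are still linear when every formula is a single atom, as in Example~\ref{ex:oneinthree}.

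\end{document}
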